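# Certifying Behavior Across an Air Gap: A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent can be certified for a world that it never meets and that the auditor has no model of. We study audits in which the agent runs only against scripted sandboxes, the deployment world is sampled only by trusted probes, and no run connects the two. The setting is a known finite tree with $N$ complete histories, full logs, independent resets, and every script permitted. For interior risk thresholds a small distance $\Delta$ apart and error $\delta\le1/64$, put $K=\Delta^{-2}\log(1/\delta)$.

The worst-case expected cost of certification is $\Theta(K+N^{1/3}K^{2/3})$ runs, whereas replaying one side's records to the other can cost $K\sqrt N$. We also determine, up to constants, the worst-case tradeoff between sandbox runs and real-world runs. For a binary target, a quantity computed by linear programming gives the cost on each individual tree, within a factor quadratic in its depth. At constant accuracy, one, two, and three stages of experiments cost order $N$, $N^{1/2}$, and $N^{1/3}$ in the worst case, and further stages do not help.

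## 1. Introduction

A sandbox can measure an agent without revealing what deployment will show it. Quan [1] derives behavioral certificates from contained runs by taking the deployment reference as known, and lists unknown deployment kernels as outside that analysis. A natural remedy is to send a trusted script into the real environment. But then every record contains either the real agent or the real world, and the claim concerns the two together. A live relay between them would supply the missing records. It would also be the connection that containment is meant to exclude.

We ask how many runs this separation costs. The answer has three parts, all within the finite model of Section 3.1.

- First, the worst-case cost grows as the cube root of the number of histories. No interactive task is harder than a one-decision task of the same size.
- Second, for a binary target, the cost on a given tree is governed by the histories at which both sides can still change that target.
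- Third, at constant accuracy, three stages attain the worst-case rate and two do not.

## 2. Related Work

**Contained certification.** We take the tree model and the notions of soundness and completeness from [1]. Its cost theorem fixes the model and lets $\delta\to0$. Our cube-root term matters only while $K<N$, so an asymptotic of that kind cannot display it.

**Replay.** The closest methods record trajectories under random actions and keep those that the evaluated policy reproduces [2, 3]. Their cost is proportional to the number of action sequences. Queue-based replay [4] reuses individual transitions. Our matching step is replay. The improvement comes from first learning enough about both sides to bring their runs to the same intermediate histories.

**Policy evaluation and black-box games.** Minimax off-policy evaluation [5, 6] treats the target policy as known. Black-box game solving [7] lets the learner choose the players' strategies. Limited controller access has also been studied for auditing world models [8]. We know of no earlier sharp bound when both players are unknown, every run is charged, and they cannot be connected.

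**Tools.** We use realization plans [9], betting factors [10], and change of measure [11]. Splitting heavy outcomes into cells follows distribution testing [12]. Lemma A.1 extends to trees a standard bound for the add-one estimator [13]. The block decomposition is a variant of tree clustering [14], and the stage lower bounds use pointer chasing [15].

## 3. Methods

### 3.1 Model, boundary, and cost

A run is a root-to-leaf path in a known finite binary tree. Each internal node belongs to the agent or to the world. Larger moves are spelled out in bits, which leaves the number $N$ of leaves unchanged. Each leaf $z$ has a known target $c(z)\in[0,1]$.

The agent and the world use unknown randomized strategies with unrestricted dependence on the history. Let $x(h)$ and $p(h)$ be the products of their respective move probabilities on the path to $h$. Write $x(z\mid h)$ and $p(z\mid h)$ for the products below $h$. Deployment has law $\mu=xp$ and risk

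$$J=\sum_z x(z)p(z)c(z).$$

The auditor has two kinds of run:

- A **sandbox run** chooses a controller $q$ for the world's nodes and returns a leaf with law $xq$.
- A **field run** chooses a probe $y$ for the agent's nodes and returns a leaf with law $yp$.

Every controller and probe is permitted, and choices may depend on all earlier records. Each run independently resets the side being sampled, and ends before the next begins. An abandoned run counts in full. Mixtures of strategies are again strategies, with the averaged realization weights [9].

A pair $(x,p)$ is *low-risk* if $J\le\tau_0$ and *high-risk* if $J\ge\tau$. A *certifier* must certify every low-risk pair almost surely. It may certify each high-risk pair with probability at most $\delta$. It has *budget* $(n,m)$ if, on every low-risk pair, it uses in expectation at most $n$ sandbox runs and $m$ field runs. Let $C_\delta$ be the infimum over certifiers of the worst-case expected total on low-risk pairs.

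Throughout,

$$\tfrac14\le\tau_0\le\tfrac34,\qquad 0<\Delta=\tau-\tau_0\le\tfrac1{500},\qquad 0<\delta\le\tfrac1{64}.$$

Put $L=\log(1/\delta)$ and $K=L/\Delta^2$. The symbols $\lesssim$ and $\asymp$ hide absolute constants. The upper bounds hold for arbitrary thresholds $\tau_0<\tau$.

### 3.2 The cube-root law

**Proposition 1 (sharp budget tradeoff).** There are absolute constants $0<\kappa_0<\kappa_1$ with the following property. For $N\ge2$ and $n,m\ge1$, put

$$\Phi=K\left(1+\sqrt{\frac{N}{\max(n,m)}}\right).$$

- If $\min(n,m)\ge\kappa_1\Phi$, then every tree with at most $N$ leaves and every target admits a certifier with budget $(n,m)$.
- If $\min(n,m)\le\kappa_0\Phi$, then some such tree with a binary target admits none.

Consequently, the supremum of $C_\delta$ over these trees and targets is

$$\Theta\!\left(K+N^{1/3}K^{2/3}\right).$$

The upper construction cuts the tree into small subtrees. Stage 1 learns a rough model of each side above the cut. Stage 2 runs each real side against the model of the other, then explores below the cut. Stage 3 brings the opposite side to the same cut nodes and replays the recorded continuations.

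The learned models only allocate runs. Errors in them can delay a certificate but cannot invalidate it. Appendix A gives the construction, and Appendix B gives the lower bound.

### 3.3 The cost on a given tree

For a node $h$, define its **replay cost** by

$$\sigma(h)=\min_{y,q}\ \max_{z\text{ below }h}\ \frac{2}{y(z\mid h)+q(z\mid h)}.$$

Its reciprocal is the value of a linear program over realization plans. Leaves have $\sigma=1$.

Let $N(h)$ count the leaves below $h$. If both strategies move in proportion to leaf counts, then $y(z\mid h)q(z\mid h)=1/N(h)$. The arithmetic-geometric mean inequality gives

$$\sigma(h)\le\sqrt{N(h)}.\tag{1}$$

A *cut* $F$ is a set of nodes meeting each root-to-leaf path exactly once. Put $\sigma(F)=\max_{h\in F}\sigma(h)$.

For a nonconstant binary target, form the **reduced tree** in two steps. Replace each maximal subtree with constant target by a leaf. Then replace each maximal non-leaf subtree whose internal nodes have a single owner by one node of that owner, with leaves 0 and 1.

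**Proposition 2 (target-sensitive cost).** Let the target be binary and nonconstant, and let the reduced tree have depth $D$. On that tree, define

$$\Lambda=\min_{F}\bigl(|F|+K\sigma(F)\bigr).$$

Then

$$\Lambda/D^2\ \lesssim\ C_\delta\ \lesssim\ \Lambda .$$

The first term pays for learning above the cut, and the second pays for replay below it. For each threshold $s\ge1$, the smallest cut with $\sigma(F)\le s$ consists of the first node with $\sigma\le s$ on each path. Thus $\Lambda$ is computable in time polynomial in the tree size.

### 3.4 How often records must cross

In a *stage*, a sandbox team and a field team work separately, each adapting to its own records. They exchange records between stages and pool them at the end.

**Proposition 3 (three stages are necessary and sufficient).** Fix the thresholds. Consider tests with a deterministic run budget that classify every low-risk and high-risk pair correctly with probability at least $2/3$. Over trees with at most $N$ leaves, the worst-case optimal budget is

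- $\Theta(N)$ with one stage;
- $\Theta(N^{1/2})$ with two stages;
- $\Theta(N^{1/3})$ with three or more stages.

The constants here may depend on $\Delta$. Appendix C contains the proof.

## 4. Results

### 4.1 Learning before replay lowers the exponent

Consider $H$ rounds, each with $b$ world bits followed by $a$ agent bits. Let the target be the final bit, and fix $a,b,\Delta,\delta$.

At a node of the reduced tree with $i$ agent bits and $j$ world bits remaining, uniform strategies give $\sigma\le2/(2^{-i}+2^{-j})$. Averaging over the leaves shows that equality holds. With $d=\min(a,b)$, it follows that

$$\Lambda=\Theta\Bigl(\min_{0\le r\le H}\bigl[2^{(a+b)r}+2^{d(H-r)}\bigr]\Bigr).$$

Proposition 2 now gives $C_\delta=2^{\gamma H}$ up to factors polynomial in $H$, where

$$\gamma=\frac{(a+b)\,d}{a+b+d}.$$

Uniform replay in its better direction has exponent $d$. For binary actions and observations, the cost falls from $2^H$ to $2^{2H/3}$, up to those factors.

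### 4.2 Sandbox runs replace field runs at a square-root rate

Suppose field runs are the scarce resource. Proposition 1 gives the following worst-case requirements.

Table 1. Field runs needed when $K\le N$, with constants suppressed.

| Sandbox budget $n$ | Field budget $m$ |
|---|---|
| $N^{1/3}K^{2/3}$ | $N^{1/3}K^{2/3}$ |
| Between $N^{1/3}K^{2/3}$ and $N$ | $K\sqrt{N/n}$ |
| At least $N$ | $K$ |

The lower bound behind this table also holds if a sandbox run may start at any chosen history. Its proof uses only that one run reveals the agent's action in one context.

## 5. Discussion and Limitations

**What the bounds establish.** With a known world, or a live relay, $O(K)$ runs suffice. Removing both adds a term $N^{1/3}K^{2/3}$ in the worst case. The worst-case lower bound is an elementary contextual example. The substance of Proposition 1 is that depth and irregular branching never make matters worse.

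**Use in an evaluation.** Within each stage of our procedure, all scripts are fixed before any of them runs. They can therefore be reviewed before crossing the boundary. A probe never needs to execute an action that leads directly to a leaf.

**Limits.** We assume that every nonterminal action is safe for a probe and that the sandbox can produce every observation. Smaller menus preserve the lower bounds but may destroy identification, as in [1]. The tree may be exponentially large, and restricted strategy classes may be much cheaper. The lower bounds do not cover thresholds near zero. We have not closed the factor $D^2$ in Proposition 2, and we report no experiments.

## 6. Conclusion

With full logs, resets, and unrestricted scripts, separate records of an agent and a world suffice to certify their joint behavior. The auditor learns the beginning of the interaction and replays the end. Balancing those two costs gives the cube-root law, and no adaptive audit improves its worst-case order.

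## Appendix A. Upper bounds

### A.1 Learning above a cut

Fix a cut $F$. For $h$ at or above the cut, let $w(h)$ count the members of $F$ at or below $h$. Let $y_0$ and $q_0$ move from $h$ to its child $h'$ with probability $w(h')/w(h)$. Then $y_0(h)q_0(h)=1/|F|$ for $h\in F$.

Make $n$ sandbox runs with $q_0$, and let $n(h)$ count the visits to $h$. Define a probe $\hat y$ above the cut by the move probabilities

$$\frac{n(h')+w(h')}{n(h)+w(h)}.$$

**Lemma A.1.** For every $h\in F$,

$$\mathbb E\,\frac{x(h)}{\hat y(h)}\le\frac{n+|F|}{n+1}.$$

*Proof.* Assume $x(h)>0$, since otherwise the claim is immediate. Along the path $h_0,\dots,h_d=h$, write $n_i=n(h_i)$, $w_i=w(h_i)$, and

$$\rho_i=\frac{n_i+w_i}{n_{i-1}+w_{i-1}}.$$

The product of all the $\rho_i$ is $(n_d+1)/(n+|F|)$. Therefore

$$\frac1{\hat y(h)}=\frac{n+|F|}{n_d+1}\prod_{\text{world steps }i}\rho_i .$$

The counts form a Markov chain with $n_i\sim\mathrm{Bin}(n_{i-1},\pi_i)$, where $\pi_i$ is the probability of step $i$. The function

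$$\varphi_i(k)=\mathbb E[(n_d+1)^{-1}\mid n_i=k]$$

is nonincreasing in $k$.

At a world step, $\pi_i=w_i/w_{i-1}$, so $\mathbb E[\rho_i\mid n_{i-1}]=\pi_i$. Also, $\rho_i$ increases with $n_i$. An increasing function and a nonincreasing function of one variable have nonpositive covariance, so

$$\mathbb E[\rho_i\varphi_i(n_i)\mid n_{i-1}]\le\pi_i\varphi_{i-1}(n_{i-1}).$$

At an agent step, $\mathbb E[\varphi_i(n_i)\mid n_{i-1}]=\varphi_{i-1}(n_{i-1})$. Backward induction gives

$$\mathbb E[1/\hat y(h)]\le(n+|F|)\,q_0(h)\,\varphi_0(n).$$

Finally, $n_d\sim\mathrm{Bin}(n,x(h)q_0(h))$, which implies $\varphi_0(n)\le1/((n+1)x(h)q_0(h))$. ∎

### A.2 Matching below the cut

**Lemma A.2.** Fix a leaf payoff $u\in[0,1]$, a cut $F$, and positive integers $n,m$. Put $S=n+m+|F|$. There is a three-stage experiment that uses in expectation $3n$ sandbox runs and $3m$ field runs, and returns finitely many variables $Z_i\ge0$.

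Conditional on stage 1, these variables are independent and their means sum to $\sum_z\mu(z)u(z)$. Unconditionally,

$$\mathbb E\sum_iZ_i^2\le\frac{23\,\sigma(F)S}{nm}.$$

*Proof.* **Stage 1.** Construct $\hat y$ as above. Symmetrically, construct $\hat q$ from $m$ field runs with $y_0$. Use the mixtures $\bar y=(\hat y+y_0)/2$ and $\bar q=(\hat q+q_0)/2$. They are independent, and for $h\in F$,

$$\bar y(h)\bar q(h)\ge\frac1{4|F|},\qquad
\mathbb E\frac{x(h)}{\bar y(h)}\le\frac{2S}n,\qquad
\mathbb E\frac{p(h)}{\bar q(h)}\le\frac{2S}m.\tag{2}$$

Give $h$ a set of $k_h=\lceil S\bar y(h)\bar q(h)\rceil$ cells. By (2),

$$S\bar y(h)\bar q(h)\le k_h\le5S\bar y(h)\bar q(h).\tag{3}$$

**Stages 2 and 3.** In each stage, make independently $\mathrm{Poisson}(n)$ sandbox runs and $\mathrm{Poisson}(m)$ field runs. Use $\bar q$ or $\bar y$ until the cut. On reaching $h$, assign the run to a uniformly random cell of $h$.

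A stage-2 run is a *leader*. It continues with $q_h$ or $y_h$, where this pair attains $\sigma(h)$. A stage-3 run is a *follower*. It replays the first leader of the opposite kind in its cell, if there is one. A field follower repeats that leader's agent moves, and a sandbox follower repeats its world moves.

Each cell produces two variables, one for each kind of leader. For either one, let $U$ and $V$ count the sandbox and field runs involved. If the first leader and first follower both end at $z$, set

$$W=\frac{u(z)}{y_h(z\mid h)+q_h(z\mid h)}.$$

Otherwise set $W=0$. Output

$$Z=\alpha_hUVW,\qquad \alpha_h=\frac{k_h}{nm\,\bar y(h)\bar q(h)}.$$

**Moments.** Condition on stage 1. Poisson splitting makes all the counts independent. Different variables use disjoint runs, so they are independent too. The means of $U$ and $V$ are

$$\lambda_h=\frac{nx(h)\bar q(h)}{k_h},\qquad
\lambda'_h=\frac{mp(h)\bar y(h)}{k_h},$$

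and $\alpha_h\lambda_h\lambda'_h=\mu(h)/k_h$.

Given any positive values of the counts, a match at $z$ has probability $\mu(z\mid h)q_h(z\mid h)$ with a sandbox leader. With a field leader, it has probability $\mu(z\mid h)y_h(z\mid h)$. The two conditional means of $W$ therefore sum to $\sum_z\mu(z\mid h)u(z)\le1$. Summing over cells and cut nodes proves the assertion about means.

Since $W\le\sigma(h)/2$, its two conditional second moments sum to at most $\sigma(h)/2$. The second moments of all the variables at $h$ thus sum to at most

$$\tfrac12\sigma(h)\mu(h)\alpha_h(1+\lambda_h)(1+\lambda'_h).$$

By (3), this is at most

$$\frac{5\sigma(F)S}{2nm}\,\mu(h)
\left(1+\frac{n\,x(h)}{S\bar y(h)}\right)
\left(1+\frac{m\,p(h)}{S\bar q(h)}\right).$$

The two parentheses are independent, and each has mean at most 3 by (2). Now sum over $h$, using $\sum_{h\in F}\mu(h)=1$. ∎

### A.3 From matches to a certificate

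**Lemma A.3.** Suppose an experiment returns variables $Z_i\ge0$ that, conditional on its first stage, are independent with total mean $1-J$. Suppose also that $\mathbb E\sum_iZ_i^2\le1/(4K)$. Then there is a certifier using at most six repetitions in expectation on every low-risk pair.

*Proof.* Put $\theta=L/\Delta$. For each independent repetition, compute

$$E=e^{-\theta(1-\tau)}\prod_i(1+\theta Z_i),\qquad Y=\min(\log E,L).$$

Certify when the sum of the $Y$'s reaches $L$.

Conditional independence gives $\mathbb E E\le e^{\theta(\tau-J)}$. For a high-risk pair, the running product of the $e^Y$ is therefore a nonnegative supermartingale. By the maximal inequality, it reaches $1/\delta$ with probability at most $\delta$.

For a low-risk pair, the inequality $\log(1+t)\ge t-t^2/2$ for $t\ge0$ gives

$$Y\ge L-\theta\Bigl|\sum_iZ_i-(1-J)\Bigr|-\frac{\theta^2}2\sum_iZ_i^2.$$

The variance of $\sum_iZ_i$ is at most $1/(4K)$, so

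$$\mathbb EY\ge L-\sqrt L/2-L/8\ge3L/8.$$

The increments lie in $[-\theta,L]$, and their sum is at most $2L$ up to stopping. Wald's identity at truncated stopping times bounds the expected number of repetitions by $16/3$. ∎

**Upper bound in Proposition 2.** Reduction preserves $C_\delta$. A pair on the original tree induces a reduced pair with the same risk, and one original run simulates one reduced run. Conversely, a reduced pair lifts by fixing paths to a 0-leaf and a 1-leaf in each single-owner subtree, and fixing deterministic play in constant subtrees. One reduced run then simulates one run of the lifted pair.

On the reduced tree, apply Lemmas A.2 and A.3 with $u=1-c$ and $n=m=\lceil\max(|F|,300K\sigma(F))\rceil$. Minimize over $F$. ∎

### A.4 Removing the dependence on depth

An unbalanced tree need not have a small cut with small subtrees. Two auxiliary trees supply such cuts.

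**Lemma A.4.** Let $2\le M\le N$. There are two trees with payoffs in $[0,1]$ such that:

1. Every original pair induces pairs on them whose expected payoffs sum to $1-J$.
2. A run on either tree can be simulated by one original run of the same kind.
3. Each tree has a cut of at most $7M$ nodes, each with at most $3N/M$ leaves below it.

*Proof.* Put $s=N/M$, and call $h$ *heavy* if $N(h)>s$. Call a heavy node *terminal* if it has no heavy child. Terminal subtrees are disjoint, so there are fewer than $M$ of them. Each has at most $2s$ leaves. There are also fewer than $M$ nodes with two heavy children.

The remaining heavy nodes form at most $2M$ maximal chains. At a chain node, the owner either *stays* with the heavy child or *exits* into the other subtree, which we call a *leg*. Every leaf lies in a leg or in a terminal subtree.

Divide each chain into consecutive blocks. Close a block when its legs contain more than $s$ leaves in total, or when the chain ends. There are at most $3M$ blocks, each with at most $2s$ leaves in its legs.

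**The two trees.** The first tree keeps payoff $1-c$ on terminal subtrees and on legs entered by a world move. Replace each block by a new world bit that answers: *would the world exit in this block if the agent stayed throughout?*

- On "yes", continue in a copy of the block and its legs. In the copy, each agent-entered leg and the end of the block become leaves of payoff zero. The world uses its original law conditioned on exiting within the block, and the agent uses its original law.
- On "no", a new agent bit answers whether the agent would stay throughout. If so, continue past the block. Otherwise end with payoff zero.

The probabilities of passing the block and of entering each retained leg are unchanged. The second tree is the mirror construction. It retains only the agent-entered legs and puts payoff zero on terminal subtrees. This proves (1).

**Simulation.** Consider the first tree; the second is symmetric. In a sandbox run, the auditor chooses the new world bit. On "yes", it follows the copied block. On "no", it stays throughout and observes the new agent bit.

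In a field run, the actual probe stays until the world exits or the block ends. This reveals the new world bit and, if the answer is "yes", the exit position. The auditor then samples the simulated probe's moves up to that position, or its new agent bit if the answer is "no". If these lead to a zero leaf, it abandons the run. Otherwise the actual and simulated runs are at corresponding nodes, and both continue. This proves (2).

**The cut.** Take the terminal nodes, the roots of the copied blocks, and the zero leaves of the "no" branches. There are at most $7M$ such nodes. Each has at most $2s+1\le3s$ leaves below it. ∎

**Upper bound in Proposition 1.** Take $N$ to be the actual leaf count; a one-leaf tree needs no runs. For integers $n,m\ge2$, set $M=\min(N,\max(n,m))$. Apply Lemma A.2 independently to the two trees of Lemma A.4, and pool the outputs.

By (1), each cut has $\sigma(F)\le\sqrt{3N/M}$. Also $S\le9\max(n,m)$. Hence

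$$\mathbb E\sum_iZ_i^2\lesssim\frac{1+\sqrt{N/\max(n,m)}}{\min(n,m)}.\tag{4}$$

When the right side is a sufficiently small multiple of $1/K$, Lemma A.3 gives budget $(36n,36m)$. Rescaling $n$ and $m$ completes the proof. ∎

## Appendix B. Lower bounds

### B.1 Information required by a certificate

Take a certifier with budget $(n,m)$. Stop it without a certificate before it exceeds $8n$ sandbox runs or $8m$ field runs. Suppose two priors put probability at least $1-\delta$ on low-risk and high-risk pairs, respectively. Let $P_0$ and $P_1$ be the resulting laws of the truncated audit.

By Markov's inequality, $P_0$ certifies with probability at least $\frac34(1-\delta)\ge\frac12$. By soundness, $P_1$ certifies with probability at most $2\delta$. Data processing gives

$$\mathrm{KL}(P_0\|P_1)\ge\tfrac12\log\frac1{8\delta}\ge\frac L4.\tag{5}$$

The divergence between Bernoulli laws with means $\tau_0$ and $\tau$ is at most $6\Delta^2$. Trees with a single decision, owned by either side, therefore force $n\gtrsim K$ and $m\gtrsim K$.

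The same argument gives $C_\delta\gtrsim K$ on any reduced tree. Let both sides steer to a node with leaves 0 and 1, and vary only the probability there.

### B.2 Lower bound in Proposition 1

The world draws a uniform context $i\in[X]$. The agent chooses an action in $[A]$. The world then produces the target bit. This tree has $2XA$ leaves.

For a function $f:[X]\to[A]$, let the agent play $f(i)$. In the low-risk world, the target has mean $\tau_0$ everywhere. In the high-risk world, its mean is $\tau$ at the pairs $(i,f(i))$ and $\tau_0$ elsewhere.

Call a field run a *hit* if it reaches one of these pairs. By (5) and the chain rule, the expected number of hits in the low-risk world is at least $K/24$, for every $f$.

Now average over a uniformly random $f$. In the low-risk world, field runs reveal nothing about $f$, and each sandbox run reveals at most one value. Each field run therefore hits with conditional probability at most $8n/X+1/A$. Thus

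$$8m\left(\frac{8n}X+\frac1A\right)\ge\frac K{24}.$$

If $N\ge16n$, choose $X=\lfloor\sqrt{Nn}\rfloor$ and $A=\lfloor\frac12\sqrt{N/n}\rfloor$. This gives $m\gtrsim K\sqrt{N/n}$. If $N<16n$, the same bound follows from the single-decision tree. Exchanging the roles gives $n\gtrsim K\sqrt{N/m}$.

Together with $n,m\gtrsim K$, these prove the budget lower bound. Taking $n=m$ in both directions of the proposition gives the formula for total cost. ∎

### B.3 Lower bound in Proposition 2

Since $C_\delta\gtrsim K$, we may assume $\Lambda\ge4DK$. Put $s=\Lambda/(2K)\ge2$.

**Many disjoint subtrees resist replay.** Let $F$ consist of the first node with $\sigma\le s$ on each path. The definition of $\Lambda$ gives $|F|\ge\Lambda/2$.

There are $|F|-1$ nodes strictly above $F$, all with $\sigma>s$. Let $I$ be the set of lowest such nodes. Their subtrees are disjoint, and their root paths cover all nodes above $F$. Hence

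$$M:=|I|\ge\frac{|F|-1}D\ge\frac{\Lambda}{4D}\ge K.$$

For each $h\in I$, the minimax theorem supplies a distribution $\nu_h$ on the leaves below $h$ such that

$$\sum_z\nu_h(z)\bigl(y(z\mid h)+q(z\mid h)\bigr)\le\frac2s
\quad\text{for all }y,q.\tag{6}$$

**Moving the mass to nodes where both sides matter.** Call a node of height two a *pivot*. In a reduced tree, every pivot has a child that belongs to the other player and has leaves 0 and 1. No pivot lies below another.

By (1), every $h\in I$ has height at least two. For a leaf $z$ below $h$, let $z^\uparrow$ be its lowest ancestor of height at least two. It is at most two steps above $z$. Choose a pivot $v(z)$ at or below $z^\uparrow$.

Draw $h$ uniformly from $I$, draw $z\sim\nu_h$, and output $v(z)$. Above the resulting pivots, let both players use the conditional move probabilities of this distribution. Then $x(h)p(h)=1/M$, and the law of $v(z)$ given $h$ is $\mu(\cdot\mid h)$.

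Consider the probe that draws a uniform depth in $\{0,\dots,D-1\}$, follows $x$ before that depth, and moves uniformly from then on. It draws the depth of $z^\uparrow$ with probability $1/D$, so

$$y(z\mid h)\ge\frac{x(z^\uparrow\mid h)}{4D}\ge\frac{x(v(z)\mid h)}{4D}.$$

Construct $q$ from $p$ in the same way. Substituting in (6) gives

$$\sum_v\mu(v\mid h)\bigl(x(v\mid h)+p(v\mid h)\bigr)\le\frac{8D}s.$$

*Mark* a pivot of positive mass if $x(v\mid h)+p(v\mid h)\le\eta:=16D/s$. By Markov's inequality, marked pivots carry total mass $\omega\ge1/2$.

**Hiding risk in a correlation.** At each pivot $v$ of positive mass, fix a child $v'$ that belongs to the other player and has leaves 0 and 1. Fix deterministic play below its sibling, ending with some target $b_v$. At an unmarked pivot, the owner always enters $v'$, and the target there is a fresh Bernoulli$(\tau_0)$ bit.

At a marked pivot, each side holds one fixed bit. The owner enters $v'$ exactly when $g_v=1$. The other side selects target $f_v$ at $v'$. The risk at this pivot is

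$$g_vf_v+(1-g_v)b_v.$$

Fix all remaining moves arbitrarily. Draw the pairs $(g_v,f_v)$ independently across marked pivots, with

$$\Pr(g_v=1)=\tfrac78,\qquad
\Pr(f_v=1)=\frac{8\tau_0-b_v}7\in[\tfrac17,\tfrac67].$$

Their covariance is $-4\Delta$ under the first prior and $+4\Delta$ under the second. All four joint probabilities are at least $1/56-4\Delta>1/112$, so both priors exist.

The prior means of $J$ are $\tau_0\mp4\Delta\omega$. These lie at least $\Delta$ inside the respective risk classes. Since $\sum_v\mu(v)^2\le1/M$, Hoeffding's inequality bounds each exceptional probability by $e^{-2\Delta^2M}\le\delta$. Thus (5) applies.

Whenever a run reaches a marked pivot, give the auditor the sampled side's bit. The first bit revealed at a pivot has the same law under both priors. The second contributes $O(\Delta^2)$ to the divergence. If $Q$ counts the marked pivots visited by both kinds of run, the chain rule and (5) give

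$$\mathbb E_0Q\gtrsim K.\tag{7}$$

**Adaptive audits create few common visits.** Suppose the certifier has worst-case expected total cost $t/8$. Its truncation makes at most $t$ runs of each kind.

For $h\in I$, let $U_h$ count all sandbox visits to $h$. Put $B_h=x(h)\sum_iq_i(h)$, where the $q_i$ are the controllers actually chosen. A Bernoulli variable $\xi$ of mean $\pi$ satisfies $\mathbb Ee^{\xi-2\pi}\le1$. Applying this successively gives $\mathbb E_0e^{U_h-2B_h}\le1$.

Set $R=\max_{h\in I}(U_h-2B_h)^+$. By Jensen's inequality,

$$\mathbb E_0R\le\log(1+M)\le D.$$

Consider a field run with probe $y$. It reaches any given marked pivot below $h$ with probability at most $\eta\,y(h)p(h)$. Its conditional probability of reaching a marked pivot already visited in the sandbox is therefore bounded, on every sample path, by

$$\eta\sum_{h\in I}y(h)p(h)U_h
\le\eta\left(\frac2M\sum_i\sum_{h\in I}y(h)q_i(h)+R\right)
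\le\eta\left(\frac{2t}M+R\right).$$

Here we used $x(h)p(h)=1/M$ and the fact that a run visits at most one node of $I$. The symmetric bound holds for sandbox runs. Summing over runs gives

$$\mathbb E_0Q\le2t\eta\,(2t/M+D).$$

If $t\ge M$, then $t\ge\Lambda/(4D)$. Otherwise (7) gives

$$K\lesssim t\eta D=\frac{32\,tD^2K}{\Lambda}.$$

In either case, $t\gtrsim\Lambda/D^2$. ∎

## Appendix C. Stages: proof of Proposition 3

**Upper bounds.** An unbiased estimate of $1-J$ with variance a small multiple of $\Delta^2$ gives the required test by Chebyshev's inequality. Capping Poisson run counts at a large constant multiple of their means adds an arbitrarily small constant error.

With one stage, make independently $\mathrm{Poisson}(n)$ runs of each kind, using strategies proportional to leaf counts. Let $U_z$ and $V_z$ count the sandbox and field visits to $z$. The estimate

$$\frac N{n^2}\sum_z(1-c(z))U_zV_z$$

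is unbiased and has variance at most $N(1+2n)/n^2$. Thus $n=O(N)$ suffices.

With two stages, make $n$ leader-follower trials in each direction from the root, using the weight $W$ of Lemma A.2. The sum of the two averages is unbiased. By (1), its variance is at most $\sqrt N/(2n)$, so $n=O(N^{1/2})$ suffices.

With three stages, (4) shows that $n=m=O(N^{1/3})$ suffices.

**Lower bounds.** Let $n$ be the total run budget.

For one stage, the world always chooses one context $i^*$, drawn uniformly in advance from $[X]$. The agent then outputs the target $f(i)$, where the values of $f$ are independent fair bits fixed in advance. The sandbox team tries $i^*$ with probability at most $n/X$. If it does not, $J=f(i^*)$ is a fair bit given all records. Hence $n\gtrsim X\asymp N$.

For two stages, keep the hidden context. Let the agent choose $f(i)\in[X]$ for a uniformly random function $f$. After action $a$, the world outputs the target $g(a)$, where the values of $g$ are independent fair bits fixed in advance.

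The first-stage sandbox runs try $i^*$ with probability at most $n/X$. If they do not, the field records from both stages are independent of $f(i^*)$. They then contain that action with probability at most $n/X$. If they do not contain it, $J=g(f(i^*))$ is a fair bit given all records. Hence $n\gtrsim X\asymp\sqrt N$.

For any number of stages, use the construction in Appendix B.2. Error at most $1/3$ forces a positive constant divergence in place of (5). This gives $n(n/X+1/A)\gtrsim\Delta^{-2}$. Choosing $X\asymp N^{2/3}$ and $A\asymp N^{1/3}$ yields $n\gtrsim N^{1/3}$. ∎
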